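# Consistent Learning of Pattern Languages: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiehagen and Zeugmann proved that the pattern languages can be learned from informant consistently, and also in polynomial time, but not both at once unless $\mathcal P=\mathcal{NP}$. We give a short proof of all three assertions for every finite alphabet with at least two letters. The only result used without proof is the $\mathcal{NP}$–completeness of satisfiability. For the lower bound, we run the learner once and read a satisfying assignment off the variables that occur exactly once in its hypothesis.

## 1. Introduction

A learner is *consistent* if none of its hypotheses contradicts an example it has already received. This demand looks harmless, yet it restricts the learnability of recursive functions, cf. Barzdin (1974). Does it still have a price when consistency is decidable? The main result of Wiehagen and Zeugmann (1995), their Theorem 11, says that it does. For the pattern languages of Angluin (1980), the price is polynomial running time.

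Their proof imports two results. The lower bound starts from the reduction of 3–SAT to pattern separability by Ko, Marron and Tzeng (1990). It then passes through two search problems and three claims, one of which needs the proof of that reduction and not just its statement. The upper bound quotes the learning theorem of Lange and Wiehagen (1991).

The proof below imports neither result and uses no intermediate problem. It rests on two observations.

1. If a pattern without the letter $b$ generates a word with exactly one $b$, then that $b$ comes from a variable occurring exactly once. Such variables can be substituted independently, so we never need to analyze repeated variables.
2. A hypothesis is hard to test against the examples, but the assignment read from it is easy to test against the formula. Hence one clocked run of the learner decides satisfiability.

The constructions come from earlier work. The consistent learner is the enumeration strategy of Gold (1967). The fast learner is that of Lange and Wiehagen (1991), applied to all shortest examples at once. Clocking an algorithm and checking its answer is the device of Claim 1 in the proof of Wiehagen and Zeugmann.

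Closest to our lower bound is the $\mathcal{NP}$–completeness proof of Miyano, Shinohara and Shinohara (2000) for the separability problem of *regular* patterns, i.e., patterns without repeated variables. To the best of our recollection, the sample below and the coding of truth values by $xa$ and $ax$ are essentially theirs. Observation 1 makes this sample work against arbitrary patterns. For further results on separability, cf. Ko and Tzeng (1991) and Fernau et al. (2018).

We therefore claim a shorter, self-contained route to the whole theorem, but not a new reduction. We could not consult the full texts of the four papers on separability just cited. Observation 1 may occur in them, and we cannot certify that our two lemmata, taken alone, are simpler than their counterparts there.

Section 2 fixes the notation, Section 3 contains the proof, and Section 4 records what else the argument shows.

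## 2. Preliminaries

Let $\Sigma$ be a finite alphabet containing two distinct letters $a$ and $b$, and let $X=\{x_0,x_1,\dots\}$ be a disjoint set of variables. A *pattern* is a non–empty string over $\Sigma\cup X$. We write $|p|$ for the length of a string $p$, and $p(k)$ for its $k$th symbol, $1\le k\le |p|$.

A *substitution* replaces each variable by a non–empty word over $\Sigma$, the same word at all its occurrences. The language $L(p)$ consists of the words obtained from $p$ by substitutions, and $PAT$ is the class of all these languages. Thus the shortest words of $L(p)$ have length $|p|$, and they are exactly the words obtained by substituting single letters. Membership of $w$ in $L(p)$ is decidable, since only substitutions by words of length at most $|w|$ have to be tried.

A pattern $p$ *separates* a pair $(W^+,W^-)$ of sets of words iff $W^+\subseteq L(p)$ and $W^-\cap L(p)=\emptyset$.

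An *informant* for $L$ is an infinite sequence $I(0),I(1),\dots$ of labelled words in which every word over $\Sigma$ occurs, members of $L$ being labelled positive and all others negative. By $I^n$ we denote the list $I(0),\dots,I(n)$, and by $I_n^+$ and $I_n^-$ its sets of positive and negative examples. A *strategy* is an algorithm that receives such lists and outputs patterns. As usual, running time is measured in the length of the written list.

**Definition 1. (Gold, 1967)** *$PAT\in LIM\text{–}INF$ iff there is a strategy $S$ such that, for each $L\in PAT$ and each informant $I$ for $L$, all $S(I^n)$ are defined, and almost all of them equal one pattern $p$ with $L(p)=L$.*

**Definition 2. (cf. Wiehagen and Zeugmann, 1995)** *$PAT\in CONS\text{–}INF$ iff the strategy in Definition 1 can be chosen such that $S(I^n)$ separates $(I_n^+,I_n^-)$ for all these $I$ and all $n$. For either learning type, the prefix Poly adds the requirement that one polynomial bounds the running time of $S$ on all these inputs $I^n$.*

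Nothing is required of $S$ on lists that do not come from a pattern language.

Finally, SAT is the problem of deciding whether a Boolean formula in conjunctive normal form is satisfiable. It is $\mathcal{NP}$–complete, cf. Cook (1971).

## 3. Consistency and Learning in Polynomial Time

**Theorem 1. (Wiehagen and Zeugmann, 1995)**

(1) $PAT\in CONS\text{–}INF$,

(2) $PAT\notin Poly\text{–}CONS\text{–}INF$, *provided* $\mathcal P\ne\mathcal{NP}$,

(3) $PAT\in Poly\text{–}LIM\text{–}INF$.

*Proof.* **Assertion (1).** Fix an effective enumeration of all patterns, and on input $I^n$ output the first one that separates $(I_n^+,I_n^-)$. The first pattern generating the target language always passes this test. Each of its finitely many predecessors misclassifies some word, and fails forever once that word has appeared. So this consistent strategy converges to a correct pattern.

**Assertion (2).** Let $F$ be an instance of SAT with at least one Boolean variable. Number its Boolean variables and their negations $1,\dots,m$ such that, for odd $k$, literal $k+1$ is the negation of literal $k$. A clause is then a set $C\subseteq\{1,\dots,m\}$. Let $w_C$ be the word of length $m$ having $b$ at the positions in $C$ and $a$ elsewhere. Define

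$$
\begin{aligned}
W^+&=\{a^m\}\ \cup\ \{a^k\,b\,a^{m-k}\mid 1\le k<m,\ k\text{ odd}\},\\
W^-&=\{a^k\mid 1\le k<m\}\ \cup\ \{w_C\mid C\text{ is a clause of }F\}.
\end{aligned}
$$

**Lemma A.** *If $F$ is satisfiable, then some pattern separates $(W^+,W^-)$.*

*Proof of Lemma A.* Fix a satisfying assignment. Define $p$ of length $m$ by $p(k)=a$ if literal $k$ is true, and $p(k)=x_k$ otherwise.

Substituting $a$ for all variables yields $a^m$. For odd $k$, the factor $p(k)p(k+1)$ is $x_ka$ or $ax_{k+1}$, and either can be turned into $aba$. Substituting $a$ for the other variables then yields $a^kba^{m-k}$.

On the other hand, $L(p)$ has no word shorter than $m$. Its words of length $m$ have $a$ at all true literals, whereas each $w_C$ has $b$ at some true literal. This proves Lemma A.

Call $k$ a *free position* of a pattern $q$ iff $k\le|q|$ and $q(k)$ is a variable occurring exactly once in $q$. Let $\alpha_q$ be the assignment that makes an odd literal $k$ false iff $k$ is a free position of $q$.

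**Lemma B.** *If $q$ separates $(W^+,W^-)$, then $\alpha_q$ satisfies $F$.*

*Proof of Lemma B.* Since $a^m\in L(q)$, the pattern $q$ contains no letter other than $a$, and $|q|\le m$. Hence $a^{|q|}\in L(q)$, and the negative examples force $|q|=m$.

Let $k<m$ be odd, and take a substitution turning $q$ into $a^kba^{m-k}$. Let $j$ be the position of $q$ whose image contains the $b$. Then $q(j)$ is a variable, and a second occurrence of it would produce a second $b$. So $j$ is free. Counting the symbols to its left and to its right gives $j-1\le k$ and $m-j\le m-k$, that is, $j\in\{k,k+1\}$.

Thus, if $k$ is not free, then $k+1$ is. By the definition of $\alpha_q$, *every false literal is a free position*. If all literals of a clause $C$ were false, we could substitute $b$ for the variables at the positions in $C$ and $a$ for all other variables. This would give $w_C\in L(q)$, a contradiction. This proves Lemma B.

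Now let $S$ witness $PAT\in Poly\text{–}CONS\text{–}INF$ with polynomial time bound $pol$. Given $F$, write down the list $D$ consisting of $W^+$ labelled positive and $W^-$ labelled negative. Run $S$ on $D$ for at most $pol(length(D))$ steps. Accept iff it returns a pattern $q$ such that $\alpha_q$ satisfies $F$.

This procedure takes polynomial time and accepts only satisfiable formulas. Conversely, let $F$ be satisfiable. By Lemma A, the list $D$ is labelled correctly for some pattern language, so it extends to an informant for that language. Hence $S$ returns a separating pattern within the time bound, and by Lemma B the procedure accepts. Therefore $\mathrm{SAT}\in\mathcal P$, and $\mathcal P=\mathcal{NP}$.

**Assertion (3).** As long as there is no positive example, output $x_1$. Otherwise, write the shortest positive examples seen so far as the rows of a matrix, and output one symbol for each column:

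- If all entries of the column are the same letter, output that letter.
- If not, output $x_j$, where $j$ is the number of the leftmost column equal to it.

This takes polynomial time, and the result depends only on the set of rows.

Let $L(p)$ be the target language. From some point on, the rows are exactly the finitely many words obtained from $p$ by substituting single letters. If $p(k)$ is a letter, then column $k$ contains only that letter. If $p(k)$ is a variable, then column $k$ contains both $a$ and $b$. Two columns of the latter kind are equal iff they belong to the same variable, since distinct variables receive distinct letters in some row.

So from this point on, the strategy always outputs $p$ with each variable renamed after its leftmost position. This pattern generates $L(p)$. q.e.d.

## 4. Conclusions

The proof of Assertion (2) never uses the convergence of the learner, and the patterns of Lemma A are regular. Hence Theorem 1 remains true if only the languages of regular patterns have to be learned, with arbitrary patterns still allowed as hypotheses.

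For these targets, membership is uniformly decidable in polynomial time: replace each variable by $\Sigma^+$ and match the resulting regular expression. The $\mathcal{NP}$–completeness of membership for general patterns plays no role in the proof. The difficulty it exploits is that of *finding* a consistent pattern.

Negative examples are essential in Lemma B, so the argument does not settle the conjecture of Wiehagen and Zeugmann on learning from positive data alone. For hardness results on that problem in terms of parameterized complexity, cf. Stephan, Yoshinaka and Zeugmann (2011).
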